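\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\free}{\operatorname{free}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{On the Complexity of Performance Estimation with Linear Operators:\\ A Dichotomy for Finitely Described Spectral Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
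Convex constraints on Gram matrices can confine the eigenvalues or singular values of a linear operator to a set, and can express nothing else about them. Bousselmi, Deng, Lu, Glineur and Hendrickx proved this limitation and asked whether another convex representation avoids it. We study the question independently of any representation. For a fixed class of operators $M$ of norm at most one, the task is to compute the worst-case error of a given fixed-step method on $\min_x f(x)+g(Mx)$, with $f$ and $g$ smooth and strongly convex. First, we show that if the class limits multiplicities, then this error is NP-hard to approximate within a nearly exponential factor. In particular, unless $\mathrm P=\mathrm{NP}$, the operator norm is the only dimension-independent unitarily invariant norm whose ball is tractable. Then, we prove a dichotomy for classes whose spectra are described by a rational semialgebraic condition on a bounded number of eigenvalues or singular values at a time. Either the class is equivalent to a finite union of the known convex classes and the task takes polynomial time, or computing the error to high accuracy is NP-hard. Finally, we give a class of non-symmetric matrices whose set of Gram matrices is convex and whose worst-case errors are not computable.
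\end{abstract}

\section{Introduction}\label{sec:intro}

The Performance Estimation Problem (PEP) framework \cite{DT,THG} computes the exact worst-case error of a first-order method by semidefinite programming. It applies to the problem
\begin{equation}\label{eq:problem}
\min_x\ F(x)\triangleq f(x)+g(Mx)
\end{equation}
once the classes containing $f$, $g$ and $M$ are described by suitable interpolation conditions. Such conditions were obtained for linear operators in \cite{BHG,BDLGH}, and are now also used in control \cite{CBH}. Our goal is to determine which information about $M$ an exact and efficient analysis can take into account.

Throughout, $0<\mu<L$ are fixed rational numbers, and $\cF$ is the set of $L$-smooth $\mu$-strongly convex functions.

\begin{definition}[Class of operators]
A \emph{class} is a nonempty set $\cQ$ of real square matrices, of any finite sizes, with $\|Q\|\le1$. In the \emph{square model}, $M=Q$ for some $Q\in\cQ$, and all vectors lie in one space. In the \emph{rectangular model}, the members of $\cQ$ are positive semidefinite, $M$ is any matrix with $M^TM=Q\in\cQ$, and vectors of the input and output spaces of $M$ cannot be added to each other. A class is \emph{spectral} if its members are symmetric.
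\end{definition}

Our results hold in both models unless stated otherwise. We write $\cS_S$ for the class of symmetric matrices with all eigenvalues in $S$. In the rectangular model, it constrains the squared singular values of $M$.

\begin{definition}[Method and worst-case error]\label{def:method}
An \emph{instance} is a tuple $(f,g,M,x_0)$ with $f,g\in\cF$, such that $x_0$, the minimizer $x^*$ of \eqref{eq:problem} and the dual solution $u^*=\nabla g(Mx^*)$ have norm at most one. A \emph{method} $\cA$ is a finite sequence of calls to $\nabla f$, $\nabla g$, $M$ and $M^T$. The input of each call, and the final output $x_{\rm out}$, are prescribed rational linear combinations of $x_0$ and of the results of earlier calls. We define
\[
w(\cA,\cQ)\triangleq\sup\|x_{\rm out}-x^*\|,
\]
where the supremum is over all instances whose operator is allowed by $\cQ$.
\end{definition}

We denote by $\mathrm{PEP}(\cQ)$ the following computational problem: given $\cA$ and an integer $b$ in unary, compute $w(\cA,\cQ)$ within $2^{-b}$. The class $\cQ$ is fixed and is not part of the input. The usual solution relies on the next two results, which we state after a linear change of variables.

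\begin{theorem}[$\cF$-interpolation, Theorem 4 of \cite{THG}]\label{th:f}
Given finitely many pairs $(a_i,z_i)$, there is $f\in\cF$ with $\nabla f(a_i)=\frac{L+\mu}2a_i+\frac{L-\mu}2z_i$ for all $i$ if, and only if, there are reals $h_i$ such that
\begin{equation}\label{eq:f}
\Big|h_i-h_j-\tfrac12\ip{z_i+z_j}{a_i-a_j}\Big|\le\tfrac14\big(\|a_i-a_j\|^2-\|z_i-z_j\|^2\big)\qquad\forall i,j.
\end{equation}
\end{theorem}

\begin{theorem}[{$\cS_{[-1,1]}$}-interpolation, Theorem 3.3 of \cite{BHG}]\label{th:T}
There is $T\in\cS_{[-1,1]}$ with $Y=TX$ if, and only if, $X^TY=Y^TX$ and $Y^TY\preceq X^TX$.
\end{theorem}

\paragraph{Beyond the Gram representation}
Both conditions are convex in the Gram matrix of the vectors. Bousselmi, Deng, Lu, Glineur and Hendrickx \cite{BDLGH} extended Theorem~\ref{th:T} to finite unions of intervals and to singular values. They also proved that a convex set of Gram matrices can only express that the spectrum lies in a given set. This leaves out bounds on the trace, on Schatten norms or on the number of outlying eigenvalues, although adaptive methods are known to benefit from such information \cite{Liu,KOS}.

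A non-convex description need not be an intractable one, since a change of variables may restore convexity. The paper \cite{BDLGH} therefore ends by asking for a convex representation that is not based on Gram matrices. It also asks what can be required of non-symmetric square matrices. We consider two questions:
\begin{itemize}
\item[1.] Which features of a class influence the worst-case errors of fixed-step methods?
\item[2.] For which classes can these errors be computed in polynomial time, by any means?
\end{itemize}

\paragraph{Contributions and outline of the paper}
In Section~\ref{sec:main}, we introduce the \emph{blocks} of a class, which are the approximate direct summands of its members, and we state our results.
\begin{itemize}
\item Two classes give the same worst-case errors exactly when they have the same blocks (Theorem~\ref{th:sep}).
\item If some block cannot be repeated, then the worst-case error is NP-hard to approximate within a nearly exponential factor (Theorem~\ref{th:mult}). The class need not be symmetric or have any effective description.
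\item For spectral classes that are finitely described (Definition~\ref{def:fd}), $\mathrm{PEP}(\cQ)$ takes polynomial time if the blocks form a finite union of classes $\cS_S$, with each $S$ a finite union of intervals with algebraic endpoints. It is NP-hard in every other case (Theorem~\ref{th:dich}).
\end{itemize}
Thus, for finitely described spectral classes and unless $\mathrm P=\mathrm{NP}$, no efficiently solvable representation goes beyond those of \cite{BDLGH} and finite case distinctions between them. The hardness results concern methods given as input, and the hard methods are built for the purpose. They do not preclude the analysis of one particular method on a hard class.

Section~\ref{sec:sim} shows that first-order methods can simulate arbitrary quadratic optimization over unit vectors. Sections~\ref{sec:mult} and \ref{sec:couple} deduce the two hardness results. Section~\ref{sec:appl} treats usual classes and shows that neither assumption of the dichotomy can be dropped.

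\paragraph{Related work}
Rank constraints on Gram matrices appear in PEP when the dimension is bounded \cite{THG}, and rank-constrained semidefinite feasibility is NP-hard \cite{Peeters,ELV}. Those hardness results use freely chosen linear constraints, whereas here only the coefficients of a method can be chosen. Hardness results and obstructions to convexification are also known in control \cite{PR,LMI}. We borrow three ideas. Blocks are a version for classes of Hadwin's operator-valued spectrum \cite{Hadwin}. The encoding of many bits in one non-convex scalar relation, used in Section~\ref{sec:couple}, is due to Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui}. The link between word problems and the computation of operator norms is studied in \cite{FNT}.

\paragraph{Notations and conventions}
Norms are Euclidean norms and operator norms. An isometry is a matrix $W$ with $W^TW=I$, and $|\cA|$ is the bit size of a method. A \emph{box} is a product of intervals, which may be points. A set is \emph{$\mathbb Q$-semialgebraic} if it is a finite Boolean combination of polynomial inequalities with rational coefficients. Constants in $O(\cdot)$ may depend on $\mu$, $L$ and the classes considered.

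\section{Classification of classes of linear operators}\label{sec:main}

\subsection{Blocks of a class}

\begin{definition}[Block]
A square matrix $C$ is a \emph{block} of $\cQ$ if, for every $\eta>0$, there are $Q\in\cQ$ and an isometry $W$ such that
\begin{equation}\label{eq:block}
\|QW-WC\|\le\eta,\qquad\|Q^TW-WC^T\|\le\eta.
\end{equation}
The set of blocks is denoted by $\cB(\cQ)$. The class \emph{limits multiplicities} if it has a block $C$ such that $C\oplus C$ is not a block.
\end{definition}

The set $\cB(\cQ)$ contains $\cQ$ and is closed under limits, orthogonal similarity and taking direct summands. Moreover, $\cB(\cB(\cQ))=\cB(\cQ)$. Under \eqref{eq:block}, with $P=WW^T$, we have
\begin{equation}\label{eq:split}
\|Q-WCW^T-(I-P)Q(I-P)\|\le2\eta,
\end{equation}
because this matrix equals $(QW-WC)W^T+W(W^TQ-CW^T)(I-P)$. The blocks of a spectral class are symmetric, and are described by the compact sets
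\[
Z_k\triangleq\{z\in[-1,1]^k:\ \diag(z)\in\cB(\cQ)\},\qquad k\ge1.
\]
By \eqref{eq:split}, $Z_k$ is the closure of the set of $k$-tuples of eigenvalues, counted with multiplicity, that occur together in a member of $\cQ$.

\begin{lemma}[Stability]\label{lem:stab}
For every method $\cA$, one can compute in polynomial time an integer $K\ge1$ with the following property. Let $f,g\in\cF$, $\|M\|\le2$ and $0\le\eta\le1$. Let $x_0$, $x^*$ and $u^*=\nabla g(y^*)$ have norm at most one, with
\[
\|y^*-Mx^*\|\le\eta,\qquad\|\nabla f(x^*)+M^Tu^*\|\le\eta.
\]
Run $\cA$ with errors of norm at most $\eta$ in the input and the result of each call. Then all vectors have norm at most $K$, and the output is within $K\eta$ of the exact output on an instance with operator $M$ and minimizer $x^*$. In particular, the worst-case error for a single operator $M$ is $K^2$-Lipschitz in $M$ on the ball $\|M\|\le2$.
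\end{lemma}

\begin{proof}
Replace $f$ by $f-\ip{\nabla f(x^*)+M^Tu^*}{\cdot}$ and $g$ by $g(\cdot+y^*-Mx^*)$. This gives an instance with solution $(x^*,u^*)$ and changes the gradients by $O(\eta)$. The four oracles are $O(1)$-Lipschitz and have norm $O(1)$ at the origin. The bounds follow by induction on the calls, with $\log K$ polynomial in $|\cA|$. For the last claim, an exact run with a nearby operator $M'$ is a run for $M$ with $\eta=K\|M-M'\|$.
\end{proof}

\begin{proposition}\label{prop:blocks}
If $\cB(\cQ')\subseteq\cB(\cQ)$, then $w(\cA,\cQ')\le w(\cA,\cQ)$ for every $\cA$.
\end{proposition}

\begin{proof}
An instance with operator $M$ extends to any operator $M\oplus M'$ with the same error: add $\frac\mu2\|\cdot\|^2$ to $f$ and $g$ in the new variables, which then remain zero. Errors are also invariant under orthogonal changes of variables. Let $C\in\cQ'$. By \eqref{eq:split}, members of $\cQ$ are arbitrarily close to matrices orthogonally similar to some $C\oplus Q'$, and Lemma~\ref{lem:stab} gives the result in the square model.

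In the rectangular model, we may append zero rows and rotate the output space so that $M=\binom{Q^{1/2}}{0}$. The same argument then applies, since $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$.
\end{proof}

\subsection{Main results}

Our first result is a strong converse of Proposition~\ref{prop:blocks}.

\begin{theorem}[Separation]\label{th:sep}
If $\cB(\cQ')\not\subseteq\cB(\cQ)$, then for every integer $\ell\ge1$ there is a method with $O(\ell)$ calls such that
\[
w(\cA,\cQ)\le2^{-\ell}\qquad\text{and}\qquad w(\cA,\cQ')\ge2^\ell.
\]
Hence $w(\cdot,\cQ)=w(\cdot,\cQ')$ if, and only if, $\cB(\cQ)=\cB(\cQ')$.
\end{theorem}

The next two results identify two distinct sources of hardness.

\begin{theorem}[Limited multiplicities]\label{th:mult}
Let $\cQ$ be any class that limits multiplicities, and let $0<\epsilon<1$. Given a method with $N$ calls, it is NP-hard to distinguish between
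\[
w(\cA,\cQ)\ge2^{N^{1-\epsilon}}\qquad\text{and}\qquad w(\cA,\cQ)\le2^{-N^{1-\epsilon}}.
\]
\end{theorem}

\begin{theorem}[Coupled eigenvalues]\label{th:couple}
Let $\cQ$ be a spectral class that does not limit multiplicities. If some $Z_k$ is $\mathbb Q$-semialgebraic and is not a finite union of boxes, then $\mathrm{PEP}(\cQ)$ is NP-hard.
\end{theorem}

The reduction behind Theorem~\ref{th:couple} requires polynomially many bits of accuracy, and we claim no inapproximability in that case.

\begin{definition}\label{def:fd}
A spectral class is \emph{elementary} if $\cB(\cQ)=\cS_{S_1}\cup\dots\cup\cS_{S_r}$, where each $S_i$ is a finite union of closed intervals with algebraic endpoints. It is \emph{finitely described} if, for some $k$, the set $Z_k$ is $\mathbb Q$-semialgebraic and, for all $k'>k$, a tuple belongs to $Z_{k'}$ whenever all its subtuples of length $k$ belong to $Z_k$.
\end{definition}

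\begin{theorem}[Elementary classes]\label{th:easy}
If $\cQ$ is elementary, then $\mathrm{PEP}(\cQ)$ can be solved in polynomial time.
\end{theorem}

The semidefinite formulation behind Theorem~\ref{th:easy} is essentially that of \cite{BDLGH}. Appendix~\ref{app:easy} supplies the bit-complexity analysis. Together, these results give the dichotomy.

\begin{theorem}[Dichotomy]\label{th:dich}
Let $\cQ$ be a finitely described spectral class. If $\cQ$ is elementary, then $\mathrm{PEP}(\cQ)$ can be solved in polynomial time. Otherwise, it is NP-hard.
\end{theorem}

\begin{proof}
Let $k$ be as in Definition~\ref{def:fd}. By Theorems~\ref{th:mult}--\ref{th:easy}, it suffices to show that $\cQ$ is elementary when it does not limit multiplicities and $Z_k$ is a finite union of boxes. These boxes can be taken closed and, by the Tarski--Seidenberg principle, with algebraic endpoints. The endpoints cut $\R$ into finitely many cells, each a point or an open interval. Membership in $Z_k$ depends only on the cells of the coordinates.

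Let $\diag(z)$ be a block, and let $S(z)$ be the closure of the union of the cells that contain an entry of $z$. Since blocks can be repeated, every $k$-tuple of entries of $z$, with repetitions allowed, lies in $Z_k$. Hence $S(z)^k\subseteq Z_k$, and the finite description gives $\cS_{S(z)}\subseteq\cB(\cQ)$. There are finitely many sets $S(z)$, and every block belongs to one of the classes $\cS_{S(z)}$.
\end{proof}

\section{Simulation of quadratic problems by first-order methods}\label{sec:sim}

The idea of this section is that gradients evaluated at distant points are essentially unrelated. A method can therefore let the worst-case function choose vectors for it.

A \emph{program} is defined like a method, but its operations are $Q$, $Q^T$ and $\free$, where $\free(v)$ returns any vector of norm at most $\|v\|$. Its \emph{gain} $\Gamma(Q)$ is the largest norm of its output over all $\|x_0\|\le1$ and all such choices. We write $\Gamma(\cQ)=\sup_{Q\in\cQ}\Gamma(Q)$.

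\begin{lemma}[From programs to methods]\label{lem:prog}
Given a program with $N$ operations and an integer $\ell\ge1$, one can construct, in time polynomial in $\ell$ and in the size of the program, a method with $O(N+\ell)$ calls such that $|w(\cA,\cQ)-\Gamma(\cQ)|\le2^{-\ell}$ for every class $\cQ$.
\end{lemma}

\begin{proof}
The triangle inequality gives an integer $R\ge1$, of polynomial bit size, that bounds the norm of every vector in every execution. Let $T=(2\nabla f-(L+\mu)I)/(L-\mu)$, which is nonexpansive by \eqref{eq:f}. Implement $Q$ and $Q^T$ with $M$ and $M^T$, and replace the $j$-th operation $\free(v_j)$ by
\[
T(p_j+v_j)-T(p_j),\qquad p_j=8jR\,x_0.
\]
On every instance, the result is a valid execution of the program.

Conversely, fix $Q$, a corresponding operator $M$, and an execution in which $\free(v_j)$ returns $z_j$. By homogeneity, it suffices to consider $\|x_0\|=1$. We apply Theorem~\ref{th:f} to the triples $(a,z,h)$ given by $(0,0,0)$ and, for each $j\ge1$, by
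\[
(p_j,\,0,\,0)\qquad\text{and}\qquad\big(p_j+v_j,\ z_j,\ \tfrac12\ip{v_j}{z_j}\big).
\]
For the two triples with the same $j$, condition \eqref{eq:f} reduces to $\|z_j\|\le\|v_j\|$. Any other two points are at a distance $D\ge6R$. The left side of \eqref{eq:f} is then at most $R^2+RD$, and the right side is at least $D^2/4-R^2$, which is larger. We obtain $f\in\cF$ with $\nabla f(0)=0$ on which the method reproduces the execution. With $g=\frac\mu2\|\cdot\|^2$, this is an instance with $x^*=0$ and $u^*=0$.

Finally, $F$ is $\mu$-strongly convex and $2L$-smooth. Thus $O(\ell)$ gradient steps from $x_0$ give a point within $2^{-\ell}$ of $x^*$ on every instance. The method returns this point plus the output of the program.
\end{proof}

\begin{definition}[Test]
A \emph{test} is an $r\times r$ array of polynomials $p_{ij}$ with rational coefficients in two noncommuting variables. Its value is
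\[
q(Q)\triangleq\max_{\|v_1\|=\dots=\|v_r\|=1}\ \sum_{i,j}\ip{v_i}{p_{ij}(Q,Q^T)v_j},\qquad q(\cQ)\triangleq\sup_{Q\in\cQ}q(Q).
\]
Its size is measured with the monomials written out as words.
\end{definition}

Mapping the vectors $v_i$ by the isometries in \eqref{eq:block} shows that
\begin{equation}\label{eq:transport}
q(\cQ)\ge q(C)\qquad\forall C\in\cB(\cQ).
\end{equation}

\begin{lemma}[From tests to methods]\label{lem:test}
Consider a test and rationals $q_0<q_1$. Let the integer $\beta\ge1$ bound $|q_0|$, $|q_1|$ and the sum of the absolute values of all coefficients of the test. Set $\gamma=(q_1-q_0)^2/(16r^2\beta^2)$. One can construct methods, independent of $\cQ$, with the following properties.
\begin{itemize}
\item[1.] In polynomial time, a method with $w(\cA,\cQ)\le1-\gamma/2$ if $q(\cQ)\le q_0$, and $w(\cA,\cQ)\ge1+\gamma/2$ if $q(\cQ)\ge q_1$.
\item[2.] In time polynomial in the data, $\ell$ and $1/\gamma$, a method with $w(\cA,\cQ)\le2^{-\ell}$ if $q(\cQ)\le q_0$, and $w(\cA,\cQ)\ge2^\ell$ if $q(\cQ)\ge q_1$. Its number of calls is $O(\ell/\gamma)$ times the size of the test.
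\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta=q_1-q_0$ and $\tau=\Delta/(4r\beta^2)$. Consider the program
\[
v_i=\free(x_0),\qquad\hat v_i=\sum_jp_{ij}(Q,Q^T)v_j,\qquad\text{output}=\frac1r\sum_i\free(v_i+\tau\hat v_i).
\]
Its gain is the maximum of $\frac1r\sum_i\|v_i+\tau\hat v_i\|$ over $\|v_i\|\le1$. This function is convex, so the maximum is attained at unit vectors. For unit vectors,
\[
1+\tau\ip{v_i}{\hat v_i}\le\|v_i+\tau\hat v_i\|\le1+\tau\ip{v_i}{\hat v_i}+\tfrac12\tau^2\beta^2.
\]
Therefore
\[
0\le\Gamma(\cQ)-1-\frac{\tau q(\cQ)}r\le\frac{\tau\Delta}{8r}.
\]
Divide the output by $1+\tau(q_0+q_1)/(2r)\in[\frac12,\frac32]$. Since $\gamma=\tau\Delta/(4r)$, the gain becomes at most $1-\gamma$ if $q(\cQ)\le q_0$, and at least $1+\gamma$ if $q(\cQ)\ge q_1$. Lemma~\ref{lem:prog} gives statement 1.

The possible outputs of this program depend only on $\|x_0\|$ and scale with it. Composing the program $s$ times with itself therefore raises $\Gamma(Q)$ to the power $s$. Statement 2 follows from Lemma~\ref{lem:prog}, with $s=\lceil(\ell+1)/\gamma\rceil$ and accuracy $2^{-\ell-1}$.
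\end{proof}

We will build tests from \emph{systems}, namely lists of equations $\sum_jp_j(Q,Q^T)v_j=0$ whose unknowns are unit vectors. The \emph{residual} is the square root of the sum of the squared norms of the left sides. When the coefficients are rational, minus the squared residual is a test. We use two abbreviations.
\begin{itemize}
\item For a linear combination $u$ of the unknowns, ``$\|u\|=1$'' is the equation $u-v=0$ with a new unknown $v$.
\item For two unknowns, ``$v\perp v'$'' means $\|\frac35v+\frac45v'\|=1$. A residual $\eta\le1$ implies $|\ip v{v'}|=O(\eta)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Let $C\in\cB(\cQ')\setminus\cB(\cQ)$ have size $d$. Consider the following system in the columns of $E=(e_1\ \cdots\ e_d)$:
\begin{equation}\label{eq:E}
e_i\perp e_j\quad(i<j),\qquad QE=EC,\qquad Q^TE=EC^T.
\end{equation}
Its residual on $\cQ$ is bounded below by a rational $\eta>0$. Otherwise, along a sequence with residual tending to zero, the isometries $E(E^TE)^{-1/2}$ would show that $C\in\cB(\cQ)$. The system is solved exactly by $Q=C$ and $E=I$.

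Replace $C$ in \eqref{eq:E} by a rational matrix so close to it that all residuals change by at most $\eta/4$. The resulting test satisfies $q(\cQ)\le-\eta^2/2$ and, by \eqref{eq:transport}, $q(\cQ')\ge-\eta^2/16$. We conclude with Lemma~\ref{lem:test}-2 and Proposition~\ref{prop:blocks}.
\end{proof}

\begin{remark}[Other initial conditions and criteria]
Lemma~\ref{lem:test}-2 also holds for translation-invariant methods under the single initial condition $\|x_0-x^*\|\le1$. To see this, start the program at $s_0=\nabla F(x_0)/(2L)$, which has norm at most one, and take $p_j=x_0+64jR\,s_0$. In the converse part of Lemma~\ref{lem:prog}, add the triple $(x_0,0,0)$. Then $\|s_0\|\ge1/4$, so \eqref{eq:f} still holds, and the loss of a factor $4$ is absorbed by increasing $\ell$. The gaps in Theorems~\ref{th:sep} and \ref{th:mult} therefore persist in this setting. They also transfer to function values, since $\frac\mu2\|x-x^*\|^2\le F(x)-F(x^*)\le L\|x-x^*\|^2$.
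\end{remark}

\section{Classes that limit multiplicities}\label{sec:mult}

An \emph{NAE formula} has variables $\xi_i\in\{\pm1\}$ and clauses made of three literals $\pm\xi_i$. A clause is satisfied if its literals are not all equal, that is, if their sum is $\pm1$. We use the PCP theorem \cite{ALMSS} in the following form. There is a rational $\epsilon_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable NAE formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses. This follows from the version for 3SAT: replace each clause $a\vee b\vee c$ by the NAE clauses $(a,b,z)$ and $(-z,c,o)$, where $z$ is new and the common variable $o$ stands for ``false''.

Assume that $\cQ$ limits multiplicities, and let $A$ be a block such that $A\oplus A$ is not one. Up to orthogonal similarity, $A=B_1\oplus\dots\oplus B_s$, where each $B_j$ is \emph{irreducible}: no nontrivial subspace is invariant under both $B_j$ and $B_j^T$. Append $B_1,\dots,B_s$ to $A$ one at a time, and stop just before leaving $\cB(\cQ)$. After reordering the summands, we obtain matrices $B$ and $C$ such that
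\begin{equation}\label{eq:BC}
B\text{ is irreducible},\qquad C=B\oplus C'\in\cB(\cQ),\qquad C\oplus B\notin\cB(\cQ),
\end{equation}
where $C'$ may be empty. Once a copy of $C$ has been located in $Q$, there is thus no room outside it for another copy of $B$. We use this to create a binary choice. Let $Y$ be a matrix of unknown unit columns, with first column $y$, and consider
\begin{equation}\label{eq:Y}
QY=YB,\qquad Q^TY=YB^T,\qquad y\perp e_i\quad(2\le i\le d).
\end{equation}

\begin{lemma}\label{lem:bit}
There is a rational $\eta_0\in(0,1)$ such that, for all $Q\in\cQ$, if the system formed by \eqref{eq:E} and \eqref{eq:Y} has residual at most $\eta_0$, then $y$ is within $1/4$ of $e_1$ or of $-e_1$.
\end{lemma}

\begin{proof}
Suppose that there is a sequence of counterexamples with residuals tending to zero. Then $E^TE\to I$. Both $QEE^T$ and $EE^TQ$ differ from $ECE^T$ by $o(1)$. Hence $Y'=(I-EE^T)Y$ satisfies
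\[
QY'-Y'B\to0,\qquad Q^TY'-Y'B^T\to0,\qquad E^TY'\to0.
\]
Along a subsequence, $Y'^TY'$ converges to some $H\succeq0$, and $HB=\lim Y'^TQY'=BH$. Since $H$ is symmetric, its eigenspaces are invariant under $B$ and $B^T$. By irreducibility, $H=hI$.

If $h>0$, then $V=(E\ \ Y'/\sqrt h)$ satisfies $V^TV\to I$. The isometries $V(V^TV)^{-1/2}$ then show that $C\oplus B$ is a block, contrary to \eqref{eq:BC}. Thus $h=0$ and $y-EE^Ty\to0$. Since $\ip y{e_i}\to0$ for $i\ge2$ and $\|y\|=1$, the distance from $y$ to $\{\pm e_1\}$ tends to zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mult}]
Consider an NAE formula with $m$ clauses. We use one matrix $E$, and one matrix $Y_i$ with first column $y_i$ for each variable. With each clause we associate a \emph{local system}. It consists of \eqref{eq:E}, of \eqref{eq:Y} for the three variables of the clause, and of
\begin{equation}\label{eq:clause}
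\|\pm y_i\pm y_j\pm y_l\|=1,
\end{equation}
with the signs of the literals. The global system is the concatenation of the local ones, with repetitions. Its squared residual is the sum of theirs.

If $\xi$ satisfies the formula, then the system is solved exactly by $Q=C$, $E=I$ and $Y_i=\xi_i\binom I0$. Conversely, given $Q\in\cQ$ and any unit vectors, let $\xi_i$ be the sign of $\ip{y_i}{e_1}$, with ties broken arbitrarily. Every clause whose local residual is at most $\eta_0$ is satisfied by $\xi$. Indeed, three equal literals would give a norm of at least $9/4$ in \eqref{eq:clause}, by Lemma~\ref{lem:bit}.

Now replace $B$ and $C$ in the equations by rational matrices, chosen once for the class, so that each local residual changes by at most $\eta_0\sqrt{\epsilon_0}/4$. For the resulting test, we have
\[
q(\cQ)\ge-\epsilon_0\eta_0^2m/16
\]
if the formula is satisfiable, by \eqref{eq:transport}. If every assignment violates at least $\epsilon_0m$ clauses, then
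\[
q(\cQ)\le-\epsilon_0\eta_0^2m/4.
\]
The size of the test and the quantity $1/\gamma$ are polynomial in $m$. Lemma~\ref{lem:test}-2 thus gives a method with $N\le\ell\,(m+1)^c$ calls, for a constant $c$, whose worst-case error is at least $2^\ell$ in the first case and at most $2^{-\ell}$ in the second. Taking $\ell=(m+1)^{\lceil c/\epsilon\rceil}$ gives $N^{1-\epsilon}\le\ell$.
\end{proof}

Small errors correspond here to unsatisfiable formulas. Unless $\mathrm{NP}=\mathrm{coNP}$, valid guarantees on such a class therefore do not always have short, efficiently verifiable certificates, which is what duality provides in the usual PEP.

\section{Classes that couple eigenvalues}\label{sec:couple}

We now assume that $\cQ$ satisfies the hypotheses of Theorem~\ref{th:couple}. The idea is to force a vector to be nearly an eigenvector without prescribing its eigenvalue, and then to read a truth assignment from the digits of that eigenvalue. The first step uses a part of the boundary of $Z_k$ that is not parallel to the axes.

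\begin{lemma}\label{lem:geom}
Let $Z\subset\R^k$ be compact, $\mathbb Q$-semialgebraic and not a finite union of boxes. After permuting the coordinates, there exist
\begin{itemize}
\item intervals $I_j=[\zeta_j-\delta,\zeta_j+\delta]$ with rational $\zeta_j$ and $\delta>0$, and rationals $t_0$ and $\rho>0$,
\item a set $J\subseteq\{3,\dots,k\}$, algebraic numbers $c_J=(c_j)_{j\in J}$ and a sign $\varsigma\in\{\pm1\}$,
\item a function $\varphi$, algebraic over $\mathbb Q$ and holomorphic near the disc $|t-\zeta_1|\le2\delta$, which is real on $I_1$ and satisfies $|\varphi'|\ge\kappa>0$ there,
\end{itemize}
such that the following statements hold.
\begin{itemize}
\item[1.] For each $|t-t_0|\le\rho$, there is $z\in Z$ with $\|z-\zeta\|_\infty\le\delta/2$, $z_1=t$, $z_2=\varphi(t)$ and $z_J=c_J$.
\item[2.] For some $C_0,\alpha>0$, we have $\varsigma(z_2-\varphi(z_1))\le C_0\|z_J-c_J\|_\infty^\alpha$ on $Z\cap\prod_jI_j$. The right side is zero if $J$ is empty.
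\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:geom}. For the class of multiples of the identity, $Z_2$ is a diagonal segment, and one can take $\varphi(t)=t$ and $J=\emptyset$.

\begin{proof}[Proof of Theorem~\ref{th:couple}]
Apply Lemma~\ref{lem:geom} to $Z_k$, and consider an NAE formula with $n$ variables.

\medskip\noindent\textit{(Parameters)}
Let $\theta=\theta_0\,81^{-n}$, where $\theta_0\in(0,1)$ is a small rational constant fixed below. Choose a rational polynomial $p$ with $|p-\varphi|\le\theta/4$ on $I_1$. A rounded Taylor polynomial of degree $O(n)$ at $\zeta_1$ suffices. It is computable in polynomial time, because the Taylor coefficients of a fixed algebraic function lie in a fixed number field and satisfy a fixed linear recurrence with polynomial coefficients.

Let $P$ be the sum of the absolute values of the coefficients of $p$, so that $|p|\le P$ on $[-1,1]$. Choose a rational $\eta>0$ with
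\[
\eta\le\min(\theta,\delta/4),\qquad C_0(2\eta)^\alpha\le\theta,\qquad(2P+3)\eta^2\le\theta,
\]
and set $\Lambda=(P+2)/\eta^2$. Finally, choose an integer $m$ with $2^{-m}\le\eta$ and $2k\Lambda4^{-m}\le\theta/4$, and rationals $\tilde c_j$ within $2^{-m}$ of $c_j$. We can take $m$ and all bit sizes polynomial in $n$.

\medskip\noindent\textit{(The test)}
The unknowns are $a_1,\dots,a_k$, $y_1,\dots,y_n$ and $y_{ij}$ for $i<j$. For $s,s'\in\{\pm1\}$, write
\[
u^{ij}_{ss'}=\tfrac14(a_1+sy_i+s'y_j+ss'y_{ij}).
\]
The system consists of \eqref{eq:clause} for every clause, and of
\begin{gather}
\big((Q-\zeta_jI)/\delta\big)^ma_j=0\quad(1\le j\le k),\qquad(Q-\tilde c_jI)a_j=0\quad(j\in J),\label{eq:loc}\\
(Q-t_0I)a_1/\rho=\textstyle\sum_{i=1}^n9^{-i}y_i,\label{eq:digits}\\
\big\|\textstyle\sum_{s,s'}\sigma_{ss'}u^{ij}_{ss'}\big\|=1\qquad(i<j,\ \sigma\in\{\pm1\}^4).\label{eq:pairs}
\end{gather}
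The test is the quadratic form
\[
\Psi=\varsigma\big(\ip{a_2}{Qa_2}-\ip{a_1}{p(Q)a_1}\big)-\Lambda\cdot(\text{residual})^2.
\]
We show that $q(\cQ)\ge-\theta/2$ if the formula is satisfiable, and that $q(\cQ)\le-\theta$ otherwise. Since $\log(1/\gamma)$ is polynomial in the size of the formula, Lemma~\ref{lem:test}-1 then proves the theorem.

\medskip\noindent\textit{(Satisfiable formulas)}
Let $\xi$ be a satisfying assignment. Take the point $z$ of Lemma~\ref{lem:geom}-1 for $t=t_0+\rho\sum_i9^{-i}\xi_i$. On the block $\diag(z)$, let the $a_j$ be the coordinate vectors, $y_i=\xi_ia_1$ and $y_{ij}=\xi_i\xi_ja_1$. For each pair $i<j$, one vector $u^{ij}_{ss'}$ equals $a_1$ and the others vanish. Hence \eqref{eq:clause}, \eqref{eq:digits} and \eqref{eq:pairs} hold exactly. Each of the at most $2k$ equations in \eqref{eq:loc} has residual at most $2^{-m}$. Thus $\Psi\ge-\theta/2$, and \eqref{eq:transport} applies.

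\medskip\noindent\textit{(The vector $a_1$ is nearly an eigenvector)}
Suppose now that $\Psi\ge-\theta$ for some $Q\in\cQ$ and some unit vectors. We must show that the formula is satisfiable. The first term of $\Psi$ is at most $P+1$, so the residual is at most $\eta$.

Let $\nu_j$ be the spectral measure of $Q$ at $a_j$. By \eqref{eq:loc}, $\nu_j$ has mass at most $\eta^2<1$ outside $I_j$, so each $I_j$ contains an eigenvalue of $Q$. For $j\in J$, there is moreover an eigenvalue within $2\eta$ of $c_j$, and it lies in $I_j$.

Let $\lambda$ minimize $\varsigma\varphi$ over the eigenvalues in $I_1$, and put $H=\varsigma\varphi(\lambda)$, so that $|H|\le P+1$. Since $\cQ$ does not limit multiplicities, every $k$-tuple of eigenvalues of $Q$, with repetitions allowed, belongs to $Z_k$. By Lemma~\ref{lem:geom}-2, every eigenvalue $t\in I_2$ satisfies $\varsigma t\le H+\theta$. Therefore
\[
\varsigma\ip{a_1}{p(Q)a_1}\le\varsigma\ip{a_2}{Qa_2}+\theta\le H+2\theta+2\eta^2.
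\]
Replacing $p$ by $\varphi$ on $I_1$ and discarding the mass outside $I_1$ gives
\[
\kappa\int_{I_1}|t-\lambda|\,d\nu_1\le\int_{I_1}(\varsigma\varphi-H)\,d\nu_1\le\frac\theta4+2\theta+(2P+3)\eta^2\le4\theta.
\]
It follows that $\|(Q-\lambda I)a_1\|^2\le8\theta/\kappa+4\eta^2$. Write $y_i=\omega_ia_1+\bar y_i$ with $\ip{\bar y_i}{a_1}=0$. Projecting \eqref{eq:digits} on the orthogonal complement of $a_1$ yields
\begin{equation}\label{eq:small}
\Big\|\sum_i9^{-i}\bar y_i\Big\|^2=O(\theta),
\end{equation}
with a constant that depends only on $\kappa$ and $\rho$.

\medskip\noindent\textit{(Each $y_i$ is close to $\pm a_1$)}
The squared norms in \eqref{eq:pairs} are within $3\eta$ of one. Multiplying them by a product of two distinct signs and averaging over $\sigma$ shows that, for fixed $i<j$, the scalar products between the four vectors $u^{ij}_{ss'}$ are at most $3\eta/2$ in absolute value. Since
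\[
a_1+sy_i=2(u^{ij}_{s,s}+u^{ij}_{s,-s}),\qquad a_1+sy_j=2(u^{ij}_{s,s}+u^{ij}_{-s,s}),
\]
we obtain
\[
(1+s\omega_i)(1+s\omega_j)+\ip{\bar y_i}{\bar y_j}=\ip{a_1+sy_i}{a_1+sy_j}\ge-18\eta.
\]
Choose $s$ with $s\omega_i=-|\omega_i|$. As $1-|\omega_i|\le1-\omega_i^2=\|\bar y_i\|^2$, we get $\ip{\bar y_i}{\bar y_j}\ge-2\|\bar y_i\|^2-18\eta$. Using $\sum_{j>i}9^{-j}\le9^{-i}/8$, we conclude that
\[
\Big\|\sum_i9^{-i}\bar y_i\Big\|^2\ge\frac12\sum_i81^{-i}\|\bar y_i\|^2-\eta.
\]
With \eqref{eq:small}, this gives $\|\bar y_i\|^2=O(81^n\theta)=O(\theta_0)$. We fix $\theta_0$ so small that each $y_i$ is within $1/4$ of $\xi_ia_1$ for some sign $\xi_i$. As in Section~\ref{sec:mult}, \eqref{eq:clause} then shows that $\xi$ satisfies every clause.
\end{proof}

\section{Application to usual classes and scope of the dichotomy}\label{sec:appl}

\subsection{Norm balls and other spectral constraints}

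Let $\Phi$ be a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\Phi(1,0,0,\dots)=1$. Applied to the singular values $\sigma(M)$, it defines a unitarily invariant norm on matrices of all sizes.

\begin{corollary}
Consider the operators with $\Phi(\sigma(M))\le1$, in the rectangular model. If $\Phi=\|\cdot\|_\infty$, then their PEP can be solved in polynomial time. For every other $\Phi$, the inapproximability of Theorem~\ref{th:mult} holds.
\end{corollary}

\begin{proof}
The first class is $\cS_{[0,1]}$. In general, $\Phi$ is monotone in the absolute values of the entries, so $\Phi\ge\|\cdot\|_\infty$. The identity of size $k$ is a block exactly when $\Phi(\mathbf 1_k)=1$, where $\mathbf 1_k$ consists of $k$ ones. If the class does not limit multiplicities, this holds for all $k$, and monotonicity gives $\Phi=\|\cdot\|_\infty$.
\end{proof}

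Theorem~\ref{th:mult} also applies to operators with a prescribed positive sum of singular values, which is the example given in \cite{BDLGH}. It applies as well to symmetric matrices of arbitrary size whose eigenvalues lie in $[0,\frac12]$, except for at most one in $(\frac12,1]$.

Theorem~\ref{th:couple} applies to contractions whose condition number is at most a given rational $c\ge1$, for which
\[
Z_2=\{z\in[0,1]^2:\ z_1\le c^2z_2,\ z_2\le c^2z_1\}.
\]
It also applies to symmetric contractions with at most $r$ distinct eigenvalues, for any fixed $r\ge1$, since $Z_{r+1}$ is then the part of the cube where two coordinates coincide.

\subsection{Convex relaxations}

Theorem~\ref{th:sep} quantifies, without any complexity assumption, what is lost by convexifying a class.

\begin{corollary}
Suppose that $\cB(\cQ)$ is not closed under direct sums. For every $\ell$, there is a method with $O(\ell)$ calls and $w(\cA,\cQ)\le2^{-\ell}$ for which any PEP that replaces the class by convex constraints, valid for all its Gram matrices, returns a bound of at least $2^\ell$.
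\end{corollary}

\begin{proof}
Let $\cQ'$ be the class of finite direct sums of members of $\cQ$. A Gram matrix associated with a sum of $r$ operators is the average of $r$ Gram matrices associated with the summands, obtained by scaling the components of the vectors by $\sqrt r$. It therefore satisfies the convex constraints, and the bound is at least $w(\cA,\cQ')$. Direct sums of blocks of $\cQ$ are blocks of $\cQ'$, so Theorem~\ref{th:sep} applies.
\end{proof}

For example, scalar worst-case operators were observed numerically for the gradient method in \cite{BDLGH}. Theorem~\ref{th:sep} shows that this behavior fails for some methods on $\cS_S$ as soon as $S$ has two points.

\subsection{The assumptions of the dichotomy}

The finite description cannot be omitted from Theorem~\ref{th:dich}, unless $\mathrm P=\mathrm{NP}$. In the square model, the class of all matrices $2^{-j}I$, $j\ge0$, is not elementary. By Lemma~\ref{lem:stab}, only the indices $j\le b+2+2\log_2K$ matter at accuracy $2^{-b}$. Each of them is handled by the semidefinite program of Appendix~\ref{app:easy}, so this class is tractable.

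Symmetry cannot be omitted either, and in its absence a convex set of Gram matrices is of no help.

\begin{proposition}\label{prop:undec}
In the square model, there is a class $\cQ$, defined by finitely many rational polynomial identities in $Q$ and $Q^T$, such that no algorithm distinguishes $w(\cA,\cQ)\le\frac12$ from $w(\cA,\cQ)\ge2$. This class is closed under direct sums, so its sets of Gram matrices are convex.
\end{proposition}

\begin{proof}
By Slobodskoi's theorem \cite{Slob,BW}, there is a finitely presented group, with generators $\gamma_1,\dots,\gamma_s$, for which it is undecidable whether a word is trivial in all finite quotients. Given a finite-dimensional orthogonal representation $\pi$, define matrices with $(s+2)\times(s+2)$ submatrices, indexed from $0$. Let $D=\diag(0,I,2I,\dots,(s+1)I)$. Let $X$ be skew-symmetric, with nonzero submatrices above the diagonal given by
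\[
X_{0,j}=I\quad(1\le j\le s+1),\qquad X_{j,s+1}=\pi(\gamma_j)\quad(1\le j\le s).
\]
The class consists of all matrices orthogonally similar to some $Q=c(D+X)$, where $c=1/(3s+2)$.

The matrices $D$ and $X$ are linear in $Q$ and $Q^T$, and the spectral projectors $P_j$ of $D$ are polynomials in $D$. The polynomial $U_j=-P_0XP_jXP_{s+1}XP_0$ acts as $\pi(\gamma_j)$ on the range of $P_0$. The class is characterized by the following polynomial identities: $\prod_j(D-jI)=0$; the zero pattern of $X$; each $P_0XP_j$, $j\ge1$, maps the range of $P_j$ isometrically onto that of $P_0$; and the $U_j$ are orthogonal on the range of $P_0$ and satisfy the relations of the group.

For a word $\omega$, the program $x_0\mapsto2(\omega(U)-P_0)x_0$ has gain $2\|\pi(\omega)-I\|$. If $\omega$ is nontrivial in a finite quotient, the regular representation of that quotient gives a gain of at least $2\sqrt2$. Otherwise, the gain is zero for all $\pi$, because finitely generated linear groups are residually finite (Mal'cev's theorem). Apply Lemma~\ref{lem:prog} with $\ell=1$.
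\end{proof}

\section{Conclusion}

We studied the worst-case analysis of fixed-step methods on $f(x)+g(Mx)$, for smooth strongly convex functions and bounded classes of operators. The worst-case errors determine the blocks of the class, and every limit on their multiplicities makes these errors NP-hard to approximate. Among finitely described spectral classes, and unless $\mathrm P=\mathrm{NP}$, the tractable ones are exactly those equivalent to finite unions of the interval classes of \cite{BDLGH}. In this setting, the limitation found there belongs to the analysis problem itself, and no change of representation removes it.

Three questions remain open:
\begin{itemize}
\item Which classes covered by Theorem~\ref{th:couple} admit a constant-factor approximation in polynomial time?
\item Does Theorem~\ref{th:mult} persist for restricted families of methods, such as the Chambolle--Pock method with varying step sizes?
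\item Which classes of non-symmetric matrices that are closed under direct sums are tractable?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:easy}}\label{app:easy}

By Proposition~\ref{prop:blocks}, $w(\cA,\cQ)=\max_iw(\cA,\cS_{S_i})$, so it suffices to treat one class $\cS_S$. Up to orthogonal changes of variables and zero rows, its operators are $M=D$ in the square model and $M=\binom D0$ in the rectangular model, where
\[
D=\bigoplus_{l=1}^s(c_lI+\rho_lT_l),\qquad T_l\in\cS_{[-1,1]}.
\]
Here the intervals $[c_l-\rho_l,c_l+\rho_l]$ form $S$ in the square model and $\sqrt S$ in the rectangular model. By Lemma~\ref{lem:stab}, we may round $c_l$ and $\rho_l$ to rationals of polynomial bit size, at the cost of an error $2^{-b-2}$.

\medskip\noindent\textit{(The semidefinite program)}
Append to the method the four calls $\nabla f(x^*)$, $y^*=Mx^*$, $u^*=\nabla g(y^*)$ and $M^Tu^*$. Introduce vectors $x_0$ and $x^*$, and two vectors $(a_j,z_j)$ for each call, where $a_j$ is its input. The result of a gradient call is represented by $\frac{L+\mu}2a_j+\frac{L-\mu}2z_j$. For an operator call, the $l$-th component of the result is represented by that of $c_la_j+\rho_lz_j$.

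The variables are the Gram matrices $G_l\succeq0$ of the $l$-th components of these vectors, and the numbers $h_j$ of Theorem~\ref{th:f}, of which one is set to zero for each function. In the rectangular model, one more Gram matrix holds the components along the zero rows of $M$. It involves the inputs of $\nabla g$ and $M^T$, and the vectors $z_j$ of $\nabla g$. For a parameter $\eta>0$, we impose:
\begin{itemize}
\item condition \eqref{eq:f} for $f$ and for $g$, and the conditions of Theorem~\ref{th:T} for each $T_l$;
\item the bounds $\|x_0\|^2,\|x^*\|^2,\|u^*\|^2\le1$;
\item a squared distance of at most $\eta^2$ between each $a_j$ and its prescribed linear combination, and a squared norm of at most $\eta^2$ for the vector representing $\nabla f(x^*)+M^Tu^*$.
\end{itemize}
We maximize $\|x_{\rm out}-x^*\|^2$.

Every instance gives a feasible point. Conversely, by Theorems~\ref{th:f} and \ref{th:T}, every feasible point comes from functions and an operator of the class, run with errors $O(\eta)$. By Lemma~\ref{lem:stab}, the square root of the optimal value is within $O(K\eta)$ of the worst-case error. We choose $\eta$, of polynomial bit size, so that this is at most $2^{-b-2}$.

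\medskip\noindent\textit{(Polynomial running time)}
By Lemma~\ref{lem:stab} and the interpolation conditions, the feasible set lies in a ball of radius $2^{\mathrm{poly}(|\cA|,b)}$. Its only equality constraints are the symmetry conditions of Theorem~\ref{th:T}, which define a rational linear subspace.

Take all $h_j=0$ and diagonal Gram matrices, with entries $2\tau$ for the vectors $a_j$ and $\tau$ for the other vectors. For a suitable $\tau=2^{-\mathrm{poly}(|\cA|,b)}$, this point lies in that subspace and satisfies all nontrivial inequalities with slack at least $\tau/2$. The feasible set thus contains a known ball of radius $2^{-\mathrm{poly}(|\cA|,b)}$ within the subspace. The ellipsoid method \cite{GLS} computes the optimal value within $2^{-2b-6}$ in polynomial time, which gives its square root to the required accuracy. \qed

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

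We use standard facts on semialgebraic sets from \cite[Chapter 2]{BCR}. All sets below are defined over the real algebraic numbers.

Consider the slices of $Z$ obtained by fixing some coordinates, possibly none, to algebraic values. Among those that are not finite unions of boxes, choose $Z'\subset\R^{k'}$ with $k'$ minimal. Partition the boundary $\partial Z'$ into finitely many connected semialgebraic analytic submanifolds, all of dimension less than $k'$. Call a piece \emph{flat} if some coordinate is constant on it. Let $\mathcal H$ be the union of the corresponding hyperplanes $\{z_i=\text{constant}\}$.

Some piece is not flat. Otherwise, each of the open boxes forming $\R^{k'}\setminus\mathcal H$ would be contained in $Z'$ or disjoint from it. Since $Z'\cap\mathcal H$ is a finite union of boxes by minimality, so would be $Z'$.

Let $\mathcal Y$ be a non-flat piece of largest dimension. Outside a nowhere dense subset of $\mathcal Y$, a point $z^\circ$ has three properties: it is not in $\mathcal H$, it is not in the closure of another non-flat piece, and each coordinate has a nonzero differential on $\mathcal Y$ at $z^\circ$. The first and third follow from analyticity. The second holds because $\dim(\overline{\mathcal Y'}\setminus\mathcal Y')<\dim\mathcal Y'$ for every piece $\mathcal Y'$.

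Near such a point, $\partial Z'=\mathcal Y$ is the graph of an analytic algebraic map $\psi$ from some \emph{free} coordinates to the others. We may take the free coordinates of $z^\circ$ rational. Call one dependent coordinate $z_2$. Since its differential is nonzero, there is a free coordinate, which we call $z_1$, with $\partial\psi_2/\partial z_1\ne0$ at $z^\circ$.

In a small tubular neighborhood of $z^\circ$, each component of the complement of $\mathcal Y$ is contained in $Z'$ or disjoint from it. They are not all contained in $Z'$, since $Z'$ is closed and $z^\circ$ is a boundary point. If $\mathcal Y$ has codimension at least two, there is one component, and $Z'=\mathcal Y$ locally. If it has codimension one, then $Z'$ misses one of its two sides. In both cases, there is a sign $\varsigma$ such that $\varsigma(z_2-\psi_2)\le0$ on $Z'$ near $z^\circ$.

View $z^\circ$ as a point of $\R^k$. Let $J$ consist of the coordinates fixed in the slice and of the free coordinates other than $z_1$, and let $c_J=z^\circ_J$. Define $\varphi$ as $\psi_2$ with these coordinates frozen. Take $t_0=z_1^\circ$, a small rational $\delta$, a rational point $\zeta$ with $\|\zeta-z^\circ\|_\infty\le\delta/4$, and then a small rational $\rho$. The graph of $\psi$ gives statement 1.

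On the compact set $Z\cap\prod_jI_j$, the continuous semialgebraic function $\max\{0,\varsigma(z_2-\varphi(z_1))\}$ vanishes wherever $\|z_J-c_J\|_\infty$ does. Statement 2 is then the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}. \qed

\end{document}
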